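# Descent-Ascent on the SAM Game Escapes Saddle Points and Finds Flat Minima Without Converging

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is derived from a minimax game, but in practice the adversary is replaced by one normalized gradient step. The resulting method can be trapped at saddle points, and so can its lookahead variants. We analyze the alternative of playing the game itself by projected gradient descent-ascent, extra-gradient or optimistic gradient, with a fast adversary, a small fixed radius $\rho$ and a little injected noise. If the Hessian has two positive eigenvalues wherever the gradient is small, then with high probability these methods stay away from every stationary point of the game. We prove that this failure to converge achieves what SAM was designed for. Most iterates are approximate second-order stationary points of the loss. If the saddles are strict and the minima form nondegenerate manifolds, most iterates are also close to a minimum at which the top Hessian eigenvalue is nearly stationary along the manifold. The guarantee is global and needs no eigengap. It takes $\rho^{-2}$ gradient evaluations, up to logarithms and a polynomial in the inverse accuracy.

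## 1 Introduction

SAM (Foret et al., 2021) looks for flat minima by minimizing the largest loss in a ball around the weights. Its theory has two parts that do not fit together. Near a manifold of minimizers with a simple top Hessian eigenvalue, SAM lowers that eigenvalue (Wen et al., 2023; Bartlett et al., 2023). However, it may never get there, because its update turns some strict saddle points into attractors (Kim et al., 2023; Compagnoni et al., 2023).

The paper *Lookahead Sharpness-Aware Minimization* (Anonymous, n.d.) proposes to repair this with the extra-gradient (EG) and optimistic gradient (OG) methods. It first applies them directly to the game, under the names SAM+EG and SAM+OG. It then sets these aside, citing their cost and the slow convergence of descent-ascent, in favor of EG-SAM and OG-SAM, which keep the normalized perturbation. Its saddle result says that a region of attraction on a quadratic becomes smaller, and its convergence rates need $\rho=O(1/\sqrt T)$. Thus the question behind that paper remains. *Can a standard method for games, run at a fixed radius, both get past the saddle points and select a flat minimum?*

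We show that it can, and that the two discarded methods do so. The game has no local equilibrium to converge to. Instead, the adversary keeps the gradient from vanishing. Near a saddle this gradient pushes the weights out, and near a manifold of minima it pushes them toward lower sharpness. Our contributions are as follows.

(i) We prove a lower bound of order $\rho$ on the gradient of the game along the whole run (Theorem 4.4).

(ii) We prove that most iterates are approximate second-order stationary points, with no assumption on the set of minima (Theorem 4.5).

(iii) Our main result is that most iterates are close to a flat minimum, from any initial point that is not nearly critical and with no eigengap (Theorem 4.7). If there are no spurious minima, averaged iterates solve the original minimax problem to within a small multiple of $\rho^2$ (Corollary 4.8).

(iv) We give a loss covered by these theorems on which SAM, EG-SAM and OG-SAM stay at a saddle forever (Proposition 4.9).

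The theorems also hold for plain gradient descent-ascent (GDA). The benefit therefore comes from keeping the perturbation between steps, with or without lookahead.

## 2 Background

**SAM and its lookahead variants.** For a loss $L:\mathbb R^d\to\mathbb R$, the SAM game is

$$\min_w \phi(w),\qquad \phi(w)=\max_{\|\epsilon\|\le\rho}L(w+\epsilon).\tag{1}$$

SAM, EG-SAM and OG-SAM all have the form

$$w_t=w_{t-1}-\eta g_t,\qquad g_t=\nabla L\Big(w_{t-1}-\eta p_t+\rho\frac{\nabla L(w_{t-1})}{\|\nabla L(w_{t-1})\|}\Big),\tag{2}$$

with $p_t=0$, $p_t=\nabla L(w_{t-1})$ and $p_t=g_{t-1}$, respectively. Fu et al. (2026) study a related extra-gradient variant.

**Known guarantees.** At a fixed radius, SAM reaches first-order stationarity up to an error depending on $\rho$ (Si & Yun, 2023; Adly & Le, 2026). These results do not distinguish saddles from minima. The closest result to our main theorem is that of Wen et al. (2023): full-batch SAM tracks the gradient flow of the top Hessian eigenvalue on a manifold of minimizers. It assumes a start in the attraction set of the manifold and a gap between the top two eigenvalues. The gap is a real restriction, since lowering the top eigenvalue can drive it into the second one. Ahn et al. (2024) give local complexity bounds for lowering the Hessian trace with perturbed methods.

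**Descent-ascent in nonconcave games.** EG and OG go back to Korpelevich (1976) and Popov (1980). The rates invoked for SAM+EG and SAM+OG require concavity in the maximizing variable (Lin et al., 2020; Mahdavinia et al., 2022), which (1) lacks. Two-timescale methods have also been analyzed near local minimax points (Jin et al., 2020; Chae et al., 2024). In general they can be attracted to spurious cycles (Hsieh et al., 2021), and finding a stationary point of a constrained game can take exponentially many queries (Bernasconi et al., 2026). Keeping a perturbation between steps is used in adversarial training (Shafahi et al., 2019), and Momentum-SAM builds one from past gradients (Becker et al., 2024).

**Tools.** We adapt the coupling argument of Jin et al. (2017) and the Moreau envelope argument of Davis & Drusvyatskiy (2019). The cubic drift along minimizers is the one identified in the work on SAM above. We also use approximate versions of two classical facts about maximizing a quadratic on a sphere. Stationary values are ordered by their Lagrange multipliers (Forsythe & Golub, 1965; Gander, 1981), and the multiplier at a local maximum is at least the second eigenvalue (Martínez, 1994). We prove the versions that we need.

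## 3 Playing the SAM Game

### 3.1 SAM+GDA, SAM+EG and SAM+OG

Let $\Pi$ be the projection onto the ball of radius $\rho$. Without its noise terms, the EG and OG options of Algorithm 1 are the SAM+EG and SAM+OG of Anonymous (n.d.). The gradients of $L(w+\epsilon)$ in $w$ and in $\epsilon$ coincide. Hence GDA and OG cost one gradient per step, and EG costs two.

**Algorithm 1: Perturbed descent-ascent on the SAM game.**

*Input:* $w_0$, $\epsilon_0$, step sizes $\eta$ and $\alpha$, radius $\rho$, epoch length $N$. Set $g_0=0$. For $t=1,2,\dots$:

1. Let $p_t=0$ (GDA), $p_t=\nabla L(w_{t-1}+\epsilon_{t-1})$ (EG), or $p_t=g_{t-1}$ (OG).
2. Let $\hat z_t=w_{t-1}-\eta p_t+\Pi(\epsilon_{t-1}+\alpha p_t)$ and $g_t=\nabla L(\hat z_t)$.
3. Draw $\xi_t$ uniformly from the ball of radius $\rho^2$. If $N$ divides $t$, draw $\zeta_t$ uniformly from the ball of radius $\rho$. Otherwise let $\zeta_t=0$. All draws are independent.
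4. Let $w_t=w_{t-1}-\eta(g_t+\zeta_t)$ and $\epsilon_t=\Pi(\epsilon_{t-1}+\alpha(g_t+\xi_t))$.

We write $z_t=w_t+\epsilon_t$. *Epoch* $k$ consists of the times $kN+1,\dots,(k+1)N$, and $\bar z_k$ is the average of $z_t$ over it.

### 3.2 The Mechanism on a Quadratic

The following picture is only motivation. Let $L(x,y)=\frac12(\lambda_1x^2+\lambda_2y^2)$ with $\lambda_1>\lambda_2>0$, and let $\alpha\gg\eta$. At $w=(x,0)$ and $\epsilon=(\rho,0)$ we have $\nabla L(w+\epsilon)=\nu\epsilon$, with multiplier $\nu=\lambda_1(x+\rho)/\rho$. This perturbation is a local maximizer while $\nu>\lambda_2$. The weights move left, past the minimum, until $\nu=\lambda_2$. The perturbation then swings to the other side, and $\nu$ jumps up to $2\lambda_1-\lambda_2$. So the motion repeats and $\nu$ stays positive.

Now add a direction of curvature $-\ell<0$. At multiplier $\nu$, the perturbation multiplies the gradient in that direction by $\nu/(\nu+\ell)$. This factor is positive, so the weights leave the saddle. Under (2) with $p_t=0$, the factor is $1-\rho\ell/\|\nabla L(w)\|$, which is negative near the saddle.

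## 4 Analysis

### 4.1 Assumptions and Parameters

Let $d\ge2$, and let $\lambda_1(w)\ge\dots\ge\lambda_d(w)$ be the eigenvalues of $\nabla^2L(w)$. Fix $\mu>0$.

**Assumption 4.1.** *(Smoothness) $L$ is $C^4$ and bounded below, and its derivatives of orders 2, 3 and 4 have operator norm at most 1.*

**Assumption 4.2.** *(Two positive eigenvalues) If $\|\nabla L(w)\|\le\mu$, then $\lambda_2(w)\ge\mu$.*

**Assumption 4.3.** *(Strict saddles and nondegenerate minima) There is a closed set $\Gamma$ of local minimizers such that $\operatorname{dist}(w,\Gamma)\le\|\nabla L(w)\|/\mu$ whenever $\|\nabla L(w)\|\le\mu$ and $\lambda_d(w)\ge-\mu$.*

Any finite derivative bounds can be brought to 1 by rescaling $L$ and $w$. By interlacing, Assumption 4.2 holds if $L$ is strongly convex in some two of its coordinates, such as two output biases under the square loss. Assumption 4.3 is used only in Section 4.3. It holds for some $\mu$ if $\|\nabla L\|$ is bounded away from zero outside a compact set, and every critical point either is a strict saddle or lies on a manifold of minimizers with nondegenerate normal Hessian.

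Let $c$ and $C$ be a sufficiently small and a sufficiently large absolute constant. Fix $0<\delta\le\min\{\mu,c\}$ and put $\Delta=L(w_0)-\inf L$. All results concern any of the three options of Algorithm 1, started from any point with $\|\nabla L(w_0)\|\ge4\rho$ and $\|\epsilon_0\|\le\rho$. The horizon $T$ is a multiple of $N$, and

$$\iota\ge\log\frac{dT}{\alpha\rho\delta},\qquad \max\Big\{\alpha,\frac\eta\alpha,\frac{\sqrt d\,\rho}{\eta}\Big\}\le\Big(\frac\delta\iota\Big)^{C},\qquad N=\Big\lceil\frac{\iota}{\delta^{43}\eta}\Big\rceil,\qquad T\ge\frac{1+\Delta}{\delta^8\eta\rho^2}.\tag{3}$$

For example, let $\iota$ be a large multiple of $\log\frac{d(1+\Delta)}{\rho\delta}$, and take $\alpha=(\delta/\iota)^C$ and $\eta=\alpha^2$. Then every radius with $\rho\le\alpha^3/\sqrt d$ is allowed, and

$$T=\operatorname{poly}(\iota/\delta)\,(1+\Delta)\,\rho^{-2}$$

steps suffice. We have not optimized the exponents. All proofs are in Appendix A.

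### 4.2 Non-Convergence and Escape from Saddle Points

A stationary point of the game has $\nabla L(w+\epsilon)=0$. By Assumption 4.2, $\epsilon$ is not a local maximizer there, so the game has no local Nash or local minimax point. The first theorem shows that the iterates keep away from all stationary points.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$,*

$$\|\nabla L(w_t+\epsilon_t)\|\ge\delta^2\rho/50\qquad\text{for all }0\le t\le T.$$

The horizon enters the step-size conditions only through a logarithm, so it may be far longer than the lower bound in (3). A rate of convergence to stationarity is therefore the wrong way to judge these methods. The next theorem judges them by the original loss.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, all but at most $\delta T$ of the times $0\le t<T$ satisfy*

$$\|\nabla L(w_t)\|\le\rho/\delta\qquad\text{and}\qquad\lambda_d(w_t)\ge-\delta.$$

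The second positive eigenvalue is what keeps the adversary moving. On $L(x,y)=x^2/2$, noiseless GDA from $w_0=(4\rho,0)$ and $\epsilon_0=(\rho,0)$ has $\epsilon_t=\epsilon_0$ and $z_t=(1-\eta)^tz_0\to0$.

### 4.3 Flat Minima

**Definition 4.6.** *A point $y\in\Gamma$ is a $\delta$-flat minimum if*

$$\lambda_1(y')\ge\lambda_1(y)-\delta\|y'-y\|-o(\|y'-y\|)\qquad\text{as }y'\to y\text{ in }\Gamma.$$

Where $\lambda_1$ is simple, this says that its gradient along $\Gamma$ has norm at most $\delta$. The definition still makes sense where eigenvalues collide. It is the analogue for $\lambda_1$ of the notion that Ahn et al. (2024) use for the trace.

**Theorem 4.7.** *Under Assumptions 4.1–4.3, with probability at least $1-\delta$, both of the following hold.*

*(a) $\operatorname{dist}(w_t,\Gamma)\le\rho/\delta^2$ for all $t\ge\delta T$.*

*(b) For all but at most a fraction $\delta$ of the epochs $0\le k<T/N$, there is a $\delta$-flat minimum within distance $\delta^2$ of every iterate $w_t$ of the epoch.*

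Every global minimizer of $L$, however sharp, solves (1) to within $O(\rho^2)$. Only an error that is a small multiple of $\rho^2$ says anything about sharpness (Wen et al., 2023). We obtain such an error when there are no spurious minima.

**Corollary 4.8.** *Suppose also that $\Gamma$ consists of global minimizers, and that every $\delta$-flat minimum $y$ has $\lambda_1(y)\le\inf_\Gamma\lambda_1+\varepsilon$. Then, with probability at least $1-\delta$, all but at most a fraction $\delta$ of the epochs satisfy*

$$\phi(\bar z_k)\le\inf\phi+(\varepsilon/2+2\delta)\rho^2.$$

### 4.4 Comparison with SAM, EG-SAM and OG-SAM

The trap described by Compagnoni et al. (2023) survives both lookahead and the noise that we add to the weights.

**Proposition 4.9.** *The loss $L(x,y,u)=\frac12(x^2+y^2)+\cos u$ satisfies Assumptions 4.1–4.3 with $\mu=1/2$ and has a strict saddle at the origin. Run any of the methods (2) from $w_0=(1,0,0)$ with parameters as in (3), adding $\zeta_t$ to the weight update as in Algorithm 1. Then $\|w_t\|\le\rho/3$ for all $t\ge N$ and every realization of the noise.*

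From the same start, Algorithm 1 reaches a neighborhood of a global minimum by Theorem 4.7.

## 5 Conclusion

Standard two-timescale methods do not converge on the SAM game, and their persistent motion carries the weights past strict saddles to flat minima. Our results assume full-batch gradients, small injected noise and a radius that scales as $d^{-1/2}$. The last restriction is used only for saddle escape. The results concern optimization and make no claim about test accuracy, for which the experiments of Anonymous (n.d.) favor EG-SAM and OG-SAM. The minibatch case remains open.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

K. Ahn, A. Jadbabaie, and S. Sra. How to escape sharp minima with random perturbations. In *ICML*, 2024.

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review, n.d.

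P. L. Bartlett, P. M. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.

M. Becker, F. Altrock, and B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033, 2024.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. In *ICLR*, 2024.

E. M. Compagnoni, L. Biggio, A. Orvieto, F. N. Proske, H. Kersting, and A. Lucchi. An SDE for modeling SAM: Theory and insights. In *ICML*, 2023.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

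G. E. Forsythe and G. H. Golub. On the stationary values of a second-degree polynomial on the unit sphere. *Journal of the SIAM*, 1965.

Y. Fu, C. Zhang, J. Liu, Y. Jin, H. Ye, and Y. Yang. Leveraging extragradient for effective sharpness-aware minimization in deep learning. arXiv:2607.06151, 2026.

W. Gander. Least squares with a quadratic constraint. *Numerische Mathematik*, 1981.

Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. In *ICML*, 2021.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In *ICML*, 2020.

H. Kim, J. Park, Y. Choi, and J. Lee. Stability analysis of sharpness-aware minimization. arXiv:2301.06308, 2023.

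G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

P. Mahdavinia, Y. Deng, H. Li, and M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. In *NeurIPS*, 2022.

J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 1994.

L. D. Popov. A modification of the Arrow-Hurwicz method for search of saddle points. *Mathematical Notes*, 1980.

A. Shafahi et al. Adversarial training for free! In *NeurIPS*, 2019.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? In *ICLR*, 2023.

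## A Proofs

### A.1 Notation and Basic Bounds

Assumptions 4.2 and 4.3 remain true with $\delta$ in place of $\mu$. We let the algorithm continue past time $T$. Put

$$h=(\delta/\iota)^{C/5},\quad S=\iota\delta^{-43},\quad \theta=\delta^{39},\quad \tau=\Big\lceil\frac{20\iota}{\alpha\theta}\Big\rceil,\quad n_0=\Big\lceil\frac1{\alpha h^4}\Big\rceil .$$

By (3), each of $\alpha$, $\eta/\alpha$ and $\sqrt d\rho/\eta$ is at most $h^5$.

We write $\tilde O(x)$ for a quantity of norm at most $(\iota/\delta)^kx$, where $k$ is an absolute constant **that does not depend on $C$**. Only finitely many such estimates occur. Choosing $C$ last therefore makes each $\tilde O(h)$ smaller than any fixed power of $\delta/\iota$ that we need. In particular, $\tau\le n_0\le2h/\eta$ and $S\le\eta N\le2S$.

Let $b_t=\nabla L(w_t)$ and $B_t=\|b_t\|+\rho$.

**Lemma A.1.** *For all $t\ge1$,*

$$\|p_t\|\le3B_{t-1},\qquad\|g_t-b_{t-1}\|\le\rho+3\eta B_{t-1},\qquad|B_t-B_{t-1}|\le\|w_t-w_{t-1}\|\le3\eta B_{t-1}.$$

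*Proof.* The first bound implies the second, since $\|\hat z_t-w_{t-1}\|\le\rho+\eta\|p_t\|$. The second gives $\|g_t\|\le2B_{t-1}$, and hence the third. The first is immediate for GDA and EG. For OG it follows by induction from $\|p_{t+1}\|=\|g_t\|\le2B_{t-1}\le3B_t$. □

Define the adversary's velocity $r_t=(\epsilon_t-\epsilon_{t-1})/\alpha$. Define its multiplier $\nu_t\ge0$ by $1+\alpha\nu_t=\max\{1,\|\epsilon_{t-1}+\alpha(g_t+\xi_t)\|/\rho\}$. Then

$$g_t+\xi_t=r_t+\nu_t\epsilon_t,\qquad\text{and }\nu_t>0\text{ implies }\|\epsilon_t\|=\rho.\tag{4}$$

Both $\|r_t\|$ and $\nu_t\rho$ are at most $\|g_t+\xi_t\|$.

Call a time $t\ge1$ *calm* if $\|b_t\|\le S\rho$. By Lemma A.1, every $j\ge1$ within $1/\eta$ of a calm time satisfies

$$p_j,g_j,r_j=\tilde O(\rho),\quad \nu_j=\tilde O(1),\quad w_j-w_{j-1}=\tilde O(\eta\rho),\quad \hat z_j-z_{j-1},\ z_j-z_{j-1}=\tilde O(\alpha\rho).\tag{5}$$

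Call $t$ *quiet* if it is calm and

$$\|r_t\|+\alpha\sum_{j=t+1}^{t+\tau}\|r_j\|\le h\rho.\tag{6}$$

By (4) and (5), a quiet time satisfies

$$\nabla L(z_t)=\nu_t\epsilon_t+\tilde O(h\rho).\tag{7}$$

We use one elementary fact about the uniform distribution on a $d$-dimensional ball of radius $a$. If a measurable set meets every line in some fixed direction in length at most $\sigma$, its probability is at most $\sigma\sqrt d/a$. This follows from Fubini's theorem, since the unit balls in dimensions $d-1$ and $d$ have volume ratio at most $\sqrt d$.

### A.2 The Adversary Keeps a Positive Multiplier

**Lemma A.2.** *Every $j\ge1$ within $1/\eta$ of a calm time satisfies*

$$L(z_j)-L(z_{j-1})\ge\alpha\|r_j\|^2-\tilde O(\alpha h^5\rho^2).\tag{8}$$

*Among any $n\ge n_0$ consecutive calm times, all but $\tilde O(h)n$ are quiet.*

*Proof.* By (4), $\langle g_j+\xi_j,r_j\rangle=\|r_j\|^2+\nu_j\langle\epsilon_j,r_j\rangle\ge\|r_j\|^2$. By (5),

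$$\nabla L(z_{j-1})=g_j+\xi_j+\tilde O(h^5\rho),\qquad z_j-z_{j-1}=\alpha r_j+\tilde O(\alpha h^5\rho).$$

Taylor's formula, whose remainder is $\tilde O(\alpha^2\rho^2)$, gives (8).

Sum (8) over the $n$ calm times and the next $\tau$ times. On this range, $L(z_j)=L(w_j)+\tilde O(\rho^2)$ and $L(w_j)-L(w_{j-1})=\tilde O(\eta\rho^2)$. Hence

$$\sum_j\|r_j\|^2\le\tilde O(\rho^2)(1/\alpha+h^5n)=\tilde O(h^4\rho^2n).$$

By Cauchy–Schwarz, $\sum_j\|r_j\|=\tilde O(h^2\rho n)$. Since $\alpha\tau=\tilde O(1)$, the left side of (6), summed over the $n$ calm times, is also $\tilde O(h^2\rho n)$. Markov's inequality completes the proof. □

**Lemma A.3.** *The following event $\mathcal E$ has probability at least $1-Te^{-3\iota}$. Every quiet $t\le T$ with $\nu_t\ge\delta/4$ satisfies*

$$u^\top\nabla^2L(z_t)u\le\nu_t+\theta\qquad\text{for all unit vectors }u\perp\epsilon_t.\tag{9}$$

*Proof.* Condition on the history up to time $t$. Suppose that $t$ is calm, $\|r_t\|\le h\rho$, $\nu:=\nu_t\ge\delta/4$, and (9) fails. Let $H=\nabla^2L(z_t)$, and let $P$ be the projector onto $\epsilon_t^\perp$. Let $u\perp\epsilon_t$ be a top unit eigenvector of $PHP$, with eigenvalue $\lambda>\nu+\theta$.

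Say that a continuation *stays* if $\|\epsilon_j-\epsilon_t\|\le h\rho$ for $t<j\le t+\tau$. If $t$ is quiet, the continuation stays. So it suffices to show that staying has probability at most $e^{-3\iota}$.

For $\|\epsilon\|=\rho$ we have $\Pi(\epsilon+\alpha p)=(\epsilon+\alpha p)/(1+\alpha\psi(\epsilon,p))$, where

$$\psi(\epsilon,p)=\frac1\alpha\Big(\sqrt{1+\alpha\rho^{-2}\big[2\langle\epsilon,p\rangle+\alpha\|p\|^2\big]_+}-1\Big).$$

For $p=\tilde O(\rho)$, the function $\psi$ is $\tilde O(1)$ and has Lipschitz constant $\tilde O(1/\rho)$. In a continuation that stays, $g_j+\xi_j=\nu\epsilon_t+\tilde O(h\rho)$. By induction, $\|\epsilon_j\|=\rho$ and $\nu_j=\psi(\epsilon_{j-1},g_j+\xi_j)=\nu+\tilde O(h)>0$.

Take two continuations that stay and use the same noise, except that $\xi_{t+1}-\xi'_{t+1}=\sigma u$ with $\sigma>0$. Write $\mathsf D$ for the difference between the two runs. Put $x_j=P\,\mathsf D\epsilon_j$ and $M_j=\max_{t<i\le j}\|x_i\|$. Since $\mathsf D\epsilon_j$ is orthogonal to $\epsilon_j+\epsilon_j'=2\epsilon_t+\tilde O(h\rho)$, we have $\mathsf D\epsilon_j=x_j+\tilde O(h\|x_j\|)$. Subtracting the updates gives

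$$(1+\alpha\nu_j)x_j=x_{j-1}+\alpha P\,\mathsf D(g_j+\xi_j)-\alpha(\mathsf D\nu_j)P\epsilon_j'.\tag{10}$$

Since $\|P\epsilon'_j\|\le h\rho$, the last term is $\tilde O(\alpha h)(\|x_{j-1}\|+\|\mathsf D(g_j+\xi_j)\|)$. At the first step, $\mathsf Dg_{t+1}=0$ and $x_{t+1}=\alpha\sigma(u+\tilde O(h))$.

Let $t<j<t+\tau$, and suppose inductively that $\|\mathsf Dg_i\|\le2M_j$ for $i\le j$. Then $\|\mathsf Dw_j\|\le2\eta\tau M_j\le hM_j$, and $\|\mathsf Dp_{j+1}\|\le2M_j$ for all three options. The bounds on $\psi$ give $\mathsf D\hat z_{j+1}=x_j+\tilde O(hM_j)$. Therefore $\mathsf Dg_{j+1}=Hx_j+\tilde O(hM_j)$, which continues the induction. Now (10) becomes

$$x_{j+1}=Ax_j+\tilde O(\alpha hM_j),\qquad A=\frac{P+\alpha PHP}{1+\alpha\nu}.$$

Here $Au=\Lambda u$ and $\|A\|=\Lambda$, where $\Lambda=(1+\alpha\lambda)/(1+\alpha\nu)\ge1+\alpha\theta/2$. Unrolling the recursion shows, by induction on $k<\tau$, that

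$$\|x_{t+1+k}-\alpha\sigma\Lambda^ku\|\le\tilde O(h)(1+\alpha k)\,\alpha\sigma\Lambda^k\le\tfrac12\alpha\sigma\Lambda^k.$$

Since $\|x_{t+\tau}\|\le2h\rho$ and $\Lambda^{\tau-1}\ge e^{4\iota}$, we get $\sigma\le\rho e^{-4\iota}/\alpha$.

Thus, with all other noise fixed, the values of $\xi_{t+1}$ that stay meet each line parallel to $u$ in length at most $\rho e^{-4\iota}/\alpha$. Their probability is at most $\sqrt d\,e^{-4\iota}/(\alpha\rho)\le e^{-3\iota}$. A union bound over $t$ finishes the proof. □

Lemma A.3 says nothing about small multipliers, where the perturbation can leave the sphere. The next lemma shows that they never occur at quiet times. The reason is that a fast move of the adversary raises the loss, and so cannot lower the multiplier appreciably.

**Lemma A.4.** *On $\mathcal E$, every quiet $t\le T$ satisfies $\nu_t\ge\delta/2$ and (9). Moreover, $\|\nabla L(z_t)\|\ge\delta^2\rho/50$ for all $0\le t\le T$.*

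*Proof.* We use induction on $t$. If $\|b_t\|>3\rho$, then $\|\nabla L(z_t)\|>2\rho$. If such a time is quiet, (7) gives $\nu_t\ge1$, and (9) holds on $\mathcal E$.

Suppose that $\|b_t\|\le3\rho$. Since $B_0\ge5\rho$ and $B_t\le4\rho$, Lemma A.1 gives $t\ge1/(15\eta)>n_0$. It also shows that the $n_0$ times before $t$ are calm. By Lemma A.2, one of them, say $s$, is quiet. By induction, $\nu_s\ge\delta/2$, so $\|\epsilon_s\|=\rho$.

We claim that there is no decomposition

$$\nabla L(z_t)=\nu\epsilon_t+e\qquad\text{with }0\le\nu\le\delta/4\text{ and }\|e\|\le\delta^2\rho/50.\tag{11}$$

Suppose that there is one, and put $D=\|\epsilon_t-\epsilon_s\|$. Since $\eta n_0\le2h$, we have $z_t-z_s=\epsilon_t-\epsilon_s+\tilde O(h\rho)$. Comparing the norms of the gradients at $z_s$ and $z_t$ gives

$$D\ge(\nu_s-\nu)\rho-\|e\|-\tilde O(h\rho)\ge\delta\rho/5.$$

Summing (8) gives $L(z_t)-L(z_s)\ge-\tilde O(h\rho^2)$. The trapezoid rule gives

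$$L(z_t)-L(z_s)=\tfrac12\langle\nabla L(z_s)+\nabla L(z_t),z_t-z_s\rangle+\tilde O(\rho^3).$$

As $\|\epsilon_t\|\le\|\epsilon_s\|$, we have $\langle\epsilon_s,\epsilon_t-\epsilon_s\rangle\le-D^2/2$ and $\langle\epsilon_t,\epsilon_t-\epsilon_s\rangle\le D^2/2$. Inserting (7) at time $s$ and (11), we obtain

$$\tfrac12(\nu_s-\nu)D^2\le\|e\|D+\tilde O(h\rho^2).$$

Hence $\|e\|\ge\delta^2\rho/40-\tilde O(h\rho)$, a contradiction. This proves the claim.

Taking $\nu=0$ in the claim gives the lower bound on $\|\nabla L(z_t)\|$. If $t$ is quiet, the claim and (7) give $\nu_t>\delta/4$, so (9) holds. By interlacing, $\nu_t\ge\lambda_2(z_t)-\theta$. Since $\|\nabla L(z_t)\|\le4\rho$, Assumption 4.2 gives $\nu_t\ge\delta/2$. □

**Proof of Theorem 4.4.** Combine Lemmas A.3 and A.4, and note that $Te^{-3\iota}\le\delta/3$. □

### A.3 Escape from Saddle Points

**Lemma A.5.** *Let $m=\lceil20\iota\rceil$. There is an event $\mathcal E'$ of probability at least $1-Te^{-3\iota}$ such that the following holds on $\mathcal E\cap\mathcal E'$. If $0\le t_0\le T-mN$ and $\lambda_d(w_{t_0})\le-\delta$, then some time in $(t_0,t_0+mN]$ is not calm.*

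*Proof.* Condition on the history up to such a time $t_0$. Let $v$ be a unit eigenvector of $\nabla^2L(w_{t_0})$ with eigenvalue $-\ell$, where $\delta\le\ell\le1$. Define

$$y_t=\langle v,b_{t_0}\rangle-\ell\langle v,w_t-w_{t_0}\rangle,\qquad f_t=\ell\langle v,\epsilon_t\rangle,\qquad u_t=\langle v,g_t\rangle,$$

and put $y_t^-=y_{t-1}+\eta\ell u_t$. The updates give exactly

$$y_t=y_t^-+\eta\ell\langle v,\zeta_t\rangle,\qquad(1+\alpha\nu_t)f_t=f_{t-1}+\alpha\ell(u_t+\langle v,\xi_t\rangle).\tag{12}$$

Call a multiple $t$ of $N$ *favorable* if $|\langle v,\zeta_t\rangle|\ge\rho/(4\sqrt d)$ and $y_t^-\langle v,\zeta_t\rangle\ge0$. Given the past, this has probability at least $1/4$. So, except with probability $(3/4)^{m-2}\le e^{-3\iota}$, there is a favorable time $t_1\in[t_0+N,t_0+(m-1)N]$. Let $\mathcal E'$ be the event that this holds for every $t_0$ as in the statement.

Work on $\mathcal E\cap\mathcal E'$, and suppose that all times in $(t_0,t_0+mN]$ are calm. All query points in this period are within $\tilde O(\rho)$ of $w_{t_0}$. Linearizing $\nabla L$ at $w_{t_0}$ therefore has error $\tilde O(\rho^2)$. The projection in $\hat z_t$ multiplies its argument by $1-\tilde O(\alpha)$. Also, $\langle v,p_t\rangle$ equals $0$, $y_{t-1}-f_{t-1}+\tilde O(\rho^2)$ or $u_{t-1}$. With $V_t=\max\{|f_t|,|u_t|/2\}$ and $E=\rho^2/h^2$, it follows that

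$$|u_t-(y_{t-1}-f_{t-1})|+|\langle v,\xi_t\rangle|\le h\,(|y_{t-1}|+V_{t-1}+E).\tag{13}$$

*Before the favorable time.* Put $U_t=[V_t-3(|y_t|+E)]_+$ and $W=\max\{V_{t-1},3(|y_{t-1}|+E)\}$. By (12) and (13),

$$|u_t|\le\tfrac32W,\qquad|f_t|\le(1-\alpha\ell)W+\alpha\ell(\tfrac13+2h)W.$$

Hence $V_t\le(1-\alpha\ell/2)W$ and $|y_t^-|\ge|y_{t-1}|-2\eta\ell W$. Therefore

$$V_t-3(|y_t^-|+E)\le U_{t-1}-(\alpha/2-6\eta)\ell W\le(1-\alpha\ell/4)U_{t-1}.$$

We have $y_t=y_t^-$ for $t_1-N<t<t_1$, as well as $U_{t_1-N}\le1$ and $(1-\alpha\ell/4)^N\le e^{-2\iota}\le E$. So $V_{t_1}\le3|y_{t_1}^-|+4E$. Since $t_1$ is favorable and $\eta\rho/\sqrt d\ge E/h^3$, we also have $|y_{t_1}|\ge|y_{t_1}^-|+2E$. Consequently,

$$V_{t_1}\le3|y_{t_1}|,\qquad|y_{t_1}|\ge2E.$$

*After the favorable time.* We show by induction that $V_t\le3|y_t|$ and $|y_t|\ge E$ for $t_1\le t<t_1+N$. Put $\kappa_t=|f_t/y_t|$. If both bounds hold at $t-1$, the right side of (13) is at most $5h|y_{t-1}|$. Then $|u_t|\le5|y_{t-1}|$ and

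$$\log\frac{|y_t|}{|y_{t-1}|}\ge\eta\ell(1-\kappa_{t-1}-6h),\qquad(1+\alpha\nu_t)\kappa_t\le(1-\alpha\ell)\kappa_{t-1}+\alpha\ell(1+6h).$$

The second inequality uses $|y_{t-1}/y_t|\le1+4\eta\ell$ and $12\eta\le\alpha h$. These estimates give $V_t\le3|y_t|$. Sum them over $t=t_1+1,\dots,t_1+n$, and write $Z_n=\sum_t(1-\kappa_{t-1})$. We get

$$\log\frac{|y_{t_1+n}|}{|y_{t_1}|}\ge\eta\ell(Z_n-6hn),\qquad\ell Z_n\ge\sum_t\nu_t\kappa_t-6hn-\frac3\alpha.\tag{14}$$

For $n<N$ the logarithm is at least $-\tilde O(h)$. Hence $|y_{t_1+n}|\ge E$, and the induction closes.

Now take $n=N-1$. By Lemmas A.2 and A.4, $\nu_t\ge\delta/2$ at all but $\tilde O(h)n$ of these times. Since $0\le\kappa_t\le3$,

$$\sum_t\nu_t\kappa_t\ge\tfrac\delta2(n-Z_n)-\tilde O(h)n.$$

With (14), this gives $(\ell+\delta/2)Z_n\ge(\delta/2-\tilde O(h))n$. As $\ell\ge\delta$, we obtain $\ell Z_n\ge\delta n/4$. So the logarithm in (14) is at least $\delta S/5\ge2\iota$, and $|y_{t_1+n}|\ge Ee^{2\iota}\ge1$. But $y_t=\tilde O(\rho)$ throughout the calm period, a contradiction. □

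**Proof of Theorem 4.5.** By Lemma A.1 and smoothness,

$$L(w_{t+1})-L(w_t)\le-\eta\big(\|b_t\|^2-2\rho\|b_t\|-8\eta B_t^2\big)\le-\eta\big(\tfrac12\|b_t\|^2-3\rho^2\big).$$

Summing gives

$$\sum_{t<T}\|b_t\|^2\le6\rho^2T+2\Delta/\eta\le7\rho^2T.\tag{15}$$

So at most $7\delta^2T$ times have $\|b_t\|>\rho/\delta$.

Work on $\mathcal E\cap\mathcal E'$. Let $t_0\le T-(m+1)N$ satisfy $\lambda_d(w_{t_0})\le-\delta$. By Lemma A.5, $\|b_s\|>S\rho$ for some $s\in(t_0,t_0+mN]$. By Lemma A.1, $\|b_t\|\ge S\rho/2$ for $s\le t\le s+1/(10\eta)$. Thus the window $(t_0,t_0+(m+1)N)$ contributes at least $S^2\rho^2/(40\eta)$ to (15).

Each time lies in at most $(m+1)N$ such windows. So the number of these $t_0$ is at most $280(m+1)\eta NT/S^2\le\delta^2T$. Finally, $(m+1)N\le\delta^2T$. In total, at most $9\delta^2T\le\delta T$ times are exceptional. □

### A.4 Drift Toward Flat Minima

Put $R=\rho/\delta^2$ and $\omega=\delta^{11}$. For $q\in\Gamma$, let $H_q=\nabla^2L(q)\succeq0$, and let $P_q$ be the projector onto $\ker H_q$.

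**Lemma A.6.** *Let $q,q'\in\Gamma$.*

*(a) The nonzero eigenvalues of $H_q$ are at least $\delta$, and $\|(I-P_q)(q'-q)\|\le\|q'-q\|^2/(2\delta)$.*

*(b) If $q$ is a nearest point of $\Gamma$ to $w$, then $P_q(w-q)=0$.*

*(c) If $\operatorname{dist}(w_{t-1},\Gamma)\le R$, then $\operatorname{dist}(w_t,\Gamma)\le R$.*

*Proof.* The gradient vanishes on $\Gamma$, so

$$\|H_q(q'-q)\|\le\|q'-q\|^2/2.\tag{16}$$

Let $v$ be a unit eigenvector of $H_q$ with eigenvalue $\lambda$. For small $|s|$, Assumption 4.3 gives $\operatorname{dist}(q+sv,\Gamma)\le(\lambda|s|+s^2/2)/\delta$.

(a) Suppose that $\lambda>0$. A nearest point of $\Gamma$ to $q+sv$ is within $2|s|$ of $q$. So (16) gives $\operatorname{dist}(q+sv,\Gamma)\ge|s|-2s^2/\lambda$. Letting $s\to0$ yields $\lambda\ge\delta$. The second claim now follows from (16).

(b) If $\lambda=0$, then $\|w-q\|\le\|w-q-sv\|+s^2/(2\delta)$ for all small $s$ of either sign. Hence $\langle v,w-q\rangle=0$.

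(c) Let $q$ be nearest to $w_{t-1}$, at distance $D\le R$. The step has length at most $6\eta R$, so we may assume that $D\ge R/2$. By (a), (b) and Lemma A.1,

$$\langle g_t+\zeta_t,w_{t-1}-q\rangle\ge\delta D^2-D^3/2-3\rho D\ge\delta D^2/2.$$

Hence $\|w_t-q\|^2\le D^2-\eta\delta D^2+36\eta^2R^2\le D^2$. □

The next lemma says that one epoch is an approximate subgradient step for $\lambda_1$ on $\Gamma$. For a matrix $X$, let $\nabla^3L(q)[X]$ be the gradient at $q$ of $w\mapsto\langle X,\nabla^2L(w)\rangle$.

**Lemma A.7.** *On $\mathcal E$, suppose that $(k+1)N\le T$ and $\operatorname{dist}(w_{kN},\Gamma)\le R$. Let $q$ and $q'$ be nearest points of $\Gamma$ to $w_{kN}$ and $w_{(k+1)N}$. Then:*

*(a) $\|w_t-q\|\le2R$ during epoch $k$, $\|q'-q\|\le3R$, and $\|\bar z_k-q\|\le\delta\rho$.*

*(b) There are $X\succeq0$ with $\operatorname{tr}X=1$ and $\gamma\in[S\delta^2\rho^2/10,\ 9SR^2]$ such that*

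$$\langle X,H_q\rangle\ge\lambda_1(q)-2\omega,\qquad\big\|q'-q+\gamma P_q\nabla^3L(q)[X]+\eta P_q\zeta_{(k+1)N}\big\|\le\omega\gamma.$$

*Proof.* Number the times of the epoch $1,\dots,N$. Write $H=H_q$, $P=P_q$ and $x_t=w_t-q$. By Lemma A.6(c), all these times are calm. By Lemma A.2, all but $\tilde O(h)N$ of them are quiet.

*Step 1: confinement.* By (5), $x_t=\tilde O(\rho)$. Linearizing the gradient at $q$ gives

$$x_t=(I-\eta H)x_{t-1}-\eta H\epsilon_t+e_t,\qquad\sum_{t=1}^N\|e_t\|=\tilde O(h\rho).\tag{17}$$

The single term $-\eta\zeta_N$ is included in $e_N$. By Lemma A.6, $Px_0=0$ and $\eta\sum_{j\ge0}\|(I-\eta H)^jH\|\le1/\delta$. Hence $Px_t=\tilde O(h\rho)$ and $\|x_t\|\le R+\rho/\delta+\tilde O(h\rho)\le2R$. In particular, $\|q'-q\|\le3R$.

At a quiet time, (7) and Lemma A.4 give

$$H(x_t+\epsilon_t)=\nu_t\epsilon_t+\tilde O(h\rho),\qquad\nu_t\ge\delta/2.\tag{18}$$

So $P\epsilon_t=\tilde O(h\rho)$ at quiet times, and $P(\bar z_k-q)=\tilde O(h\rho)$. Summing (17) gives $\|H(\bar z_k-q)\|\le4R/S$. Together with Lemma A.6(a), this proves (a).

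*Step 2: alignment with the top of the spectrum.* Let $Q$ be the spectral projector of $H$ onto the eigenvalues at most $\lambda_1(q)-\omega$. Let $v$ be a top unit eigenvector of $H$. Fix a quiet time $t$, and put

$$M=(\nu_t+2\theta)I-H,\qquad e=Q\epsilon_t,\qquad a=\langle v,\epsilon_t\rangle.$$

By (9) and $\|\nabla^2L(z_t)-H\|\le\theta$, the form $M$ is nonnegative on $\epsilon_t^\perp$. The vector $ae-\|e\|^2v$ lies in $\epsilon_t^\perp$. Also, $e^\top Mv=0$ and $e^\top Me\ge(v^\top Mv+\omega)\|e\|^2$. Therefore

$$0\le a^2e^\top Me+\|e\|^4v^\top Mv\le(a^2+\|e\|^2)\,e^\top Me-\omega\|e\|^4.$$

Since $a^2+\|e\|^2\le\rho^2$, we get $e^\top Me\ge\omega\|e\|^4/\rho^2$. By (18), $Hx_t=M\epsilon_t-2\theta\epsilon_t+\tilde O(h\rho)$. So at quiet times,

$$\langle Q\epsilon_t,Hx_t\rangle\ge\omega\|Q\epsilon_t\|^4/\rho^2-3\theta\rho^2.\tag{19}$$

Telescoping $\frac12\|Qx_t\|^2$ with (17) gives

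$$\frac1N\sum_t\big(\langle Qx_t,Hx_t\rangle+\langle Q\epsilon_t,Hx_t\rangle\big)\le\frac{R^2}{2S}+\tilde O(h\rho^2).$$

Here $R^2/S\le\theta\rho^2$. Since $Px_t=\tilde O(h\rho)$, we have $\langle Qx_t,Hx_t\rangle\ge\delta\|Qx_t\|^2-\tilde O(h\rho^2)$. The times that are not quiet contribute $\tilde O(h\rho^2)$ to each average. With (19), we obtain

$$\frac1N\sum_t\Big(\delta\|Qx_t\|^2+\frac{\omega}{\rho^2}\|Q\epsilon_t\|^4\Big)\le4\theta\rho^2.$$

By Cauchy–Schwarz,

$$\frac1N\sum_t\|Q(z_t-q)\|^2\le\big(8\theta/\delta+4\sqrt{\theta/\omega}\big)\rho^2\le5\delta^{14}\rho^2.\tag{20}$$

On the other hand, $\|z_t-q\|\le3R$ always, and (18) gives $\|z_t-q\|\ge\delta\rho/2-\tilde O(h\rho)$ at quiet times. So the average of $\|z_t-q\|^2$ lies in $[\delta^2\rho^2/5,\,9R^2]$. Define $\gamma$ and $X$ by

$$\gamma X=\frac\eta2\sum_{t=1}^N(z_t-q)(z_t-q)^\top,\qquad\operatorname{tr}X=1.$$

Then $\gamma$ lies in the stated range, and (20) gives $\operatorname{tr}(QX)\le25\delta^{12}\le\omega$. Hence $\langle X,H\rangle\ge(\lambda_1(q)-\omega)(1-\omega)\ge\lambda_1(q)-2\omega$.

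*Step 3: the drift.* Since $PH=0$, Taylor's formula gives

$$Pg_t=\tfrac12P\nabla^3L(q)\big[(\hat z_t-q)(\hat z_t-q)^\top\big]+\tilde O(\rho^3).$$

Replacing $\hat z_t$ by $z_t$ in this expression costs $\tilde O(h\rho^2)$. Summing over the epoch gives

$$Px_N=-\gamma P\nabla^3L(q)[X]-\eta P\zeta_N+\tilde O(h\rho^2).$$

By Lemma A.6, $w_N-q'=H_{q'}a'$ for a vector $a'$ with $\|a'\|\le R/\delta$. So $\|P(w_N-q')\|=\|P(H_{q'}-H)a'\|\le3R^2/\delta$. Also, $\|(I-P)(q'-q)\|\le9R^2/(2\delta)$. The total error in (b) is thus at most $8R^2/\delta\le\omega\gamma$. □

**Proof of Theorem 4.7.** Let $k_0$ be the first $k$ with $\operatorname{dist}(w_{kN},\Gamma)\le R$. Work on $\mathcal E\cap\mathcal E'$. By the proof of Theorem 4.5, some $t\le9\delta^2T$ has $\|b_t\|\le\rho/\delta$ and $\lambda_d(w_t)\ge-\delta$. By Assumption 4.3, $w_t$ is within $R$ of $\Gamma$. Lemma A.6(c) now proves (a) and gives $k_0\le10\delta^2n$, where $n=T/N$.

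For $q\in\Gamma$, define the Moreau envelope

$$F(q)=\min_{y\in\Gamma}\Big\{\lambda_1(y)+\frac2\delta\|y-q\|^2\Big\}\in[0,1].$$

For $k\ge k_0$, choose measurably a nearest point $q_k\in\Gamma$ to $w_{kN}$ and a minimizer $y_k$ for $F(q_k)$. Put $D_k=\|y_k-q_k\|\le1$. For $k_0\le k<n$, take $X_k$ and $\gamma_k$ from Lemma A.7, and let $G_k=P_{q_k}\nabla^3L(q_k)[X_k]$. Taylor's formula and Lemma A.6(a) give

$$\lambda_1(y_k)\ge\langle X_k,\nabla^2L(y_k)\rangle\ge\lambda_1(q_k)-2\omega+\langle G_k,y_k-q_k\rangle-D_k^2/\delta.$$

Since $\lambda_1(y_k)+2D_k^2/\delta\le\lambda_1(q_k)$, we get $\langle G_k,q_k-y_k\rangle\ge D_k^2/\delta-2\omega$. Use $y_k$ as a competitor for $F(q_{k+1})$. By Lemma A.7 and $9R^2/2\le\omega\gamma_k$,

$$\begin{aligned}\frac\delta4\big(F(q_{k+1})-F(q_k)\big)&\le\langle q_k-y_k,q_{k+1}-q_k\rangle+\tfrac12\|q_{k+1}-q_k\|^2\\&\le-\gamma_k\big(D_k^2/\delta-4\omega\big)+\chi_k,\end{aligned}\tag{21}$$

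where $\chi_k=-\eta\langle q_k-y_k,P_{q_k}\zeta_{(k+1)N}\rangle$.

Set $\chi_k=0$ for $k<k_0$. The definition of $\chi_k$ does not involve $\mathcal E$ or $\mathcal E'$, and these variables are martingale differences bounded by $\eta\rho$. By (3), $nS\rho^2\ge\delta^{-8}/2$. Azuma's inequality shows that, except with probability $e^{-3\iota}$,

$$\sum_{k<n}\chi_k\le\eta\rho\sqrt{6n\iota}\le\eta\,nS\rho^2.$$

Let $n_b$ be the number of $k\in[k_0,n)$ with $D_k>\delta^2/4$. Summing (21) and using the bounds on $\gamma_k$ gives

$$n_b\,\frac{S\rho^2\delta^5}{160}\le\frac\delta4+36\,\omega nSR^2+\eta\,nS\rho^2\le37\delta^7nS\rho^2.$$

Hence $k_0+n_b\le6000\,\delta^2n\le\delta n$.

For every remaining epoch, $D_k\le\delta^2/4$. The minimality of $y_k$ then gives

$$\lambda_1(y)\ge\lambda_1(y_k)-\delta\|y-y_k\|-\tfrac2\delta\|y-y_k\|^2\qquad\text{for all }y\in\Gamma.$$

So $y_k$ is a $\delta$-flat minimum. The iterates of the epoch are within $2R+\delta^2/4\le\delta^2$ of it. The total failure probability is at most $3Te^{-3\iota}\le\delta$. □

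**Proof of Corollary 4.8.** Let $L^*=\min L$ and $\lambda^*=\inf_\Gamma\lambda_1$. For the epochs at the end of the last proof, $\|\bar z_k-q_k\|\le\delta\rho$ and $\lambda_1(q_k)\le\lambda^*+\varepsilon+\delta^2/4$. Taylor's formula at $q_k$ gives

$$\phi(\bar z_k)\le L^*+\tfrac12\lambda_1(q_k)(1+\delta)^2\rho^2+\rho^3\le L^*+\tfrac12(\lambda^*+\varepsilon+3\delta)\rho^2.$$

It remains to show that $\phi(w)\ge L^*+\frac12(\lambda^*-\delta)\rho^2$ for every $w$. This is clear if $L(w)>L^*+\rho^2$. Otherwise, smoothness gives $\|\nabla L(w)\|\le2\rho$. Also $\lambda_d(w)\ge-\delta$, since otherwise a step of length $\delta$ along a bottom eigenvector, with a suitable sign, would lower $L$ by at least $\delta^3/3>\rho^2$. So $w$ is within $2\rho/\delta$ of $\Gamma$, and $\lambda_1(w)\ge\lambda^*-2\rho/\delta$. Perturbing along a top eigenvector, with a suitable sign, gives

$$\phi(w)\ge L(w)+\tfrac12\lambda_1(w)\rho^2-\rho^3/6\ge L^*+\tfrac12(\lambda^*-\delta)\rho^2.\qquad\square$$

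### A.5 The Trap for SAM, EG-SAM and OG-SAM

**Proof of Proposition 4.9.** The Hessian is $\operatorname{diag}(1,1,-\cos u)$. The assumptions follow directly, with $\Gamma=\{(0,0,(2j+1)\pi):j\in\mathbb Z\}$. Lemma A.1 holds for (2) with the same proof. At a zero gradient we allow any perturbation of norm at most $\rho$.

Before time $N$ the iterates lie on the first axis. While their first coordinate exceeds $\rho/4$, the first coordinate of $g_t$ is within $3\eta B_{t-1}$ of $B_{t-1}$. So $(1-2\eta)B_{t-1}\le B_t\le(1-\eta/2)B_{t-1}$. The iterates therefore enter the ball of radius $\rho/4$ within $2\iota/\eta+1<N$ steps.

Near the origin, $\nabla L(w)=Hw+O(\|w\|^3)$, where $H=\operatorname{diag}(1,1,-1)$ and $H^2=I$. For $0<\|w_{t-1}\|\le\rho/3$, this gives

$$g_t=\rho\frac{w_{t-1}}{\|w_{t-1}\|}+Hw_{t-1}+O(\eta\rho+\rho^3).$$

Hence

$$\|w_t\|\le\big|\,\|w_{t-1}\|-\eta\rho\,\big|+\eta\rho/2+\eta\|\zeta_t\|,$$

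and this bound also holds when $w_{t-1}=0$. If $\|w_{t-1}\|\le\eta\rho$, then $\|w_t\|\le3\eta\rho$. Otherwise, a step without noise lowers the norm by at least $\eta\rho/2$, and a step with noise raises it by at most $\eta\rho/2$. Steps with noise are never consecutive. So the norm never again exceeds $\rho/4+\eta\rho/2\le\rho/3$. □
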